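# Differentially Private Linear Regression via Medians: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Knop and Steinke gave a differentially private algorithm for linear regression that solves many small linear systems and takes a private median of the solutions. We give a short proof of their privacy and accuracy theorem. The error of one solution in one coordinate is exactly Cauchy, in every dimension, so no random matrix estimates are needed. The only result we cite without proof is Hoeffding's inequality. We also make explicit two provisos that the original proof uses, and show that the statement fails without them.

## 1 Introduction

**Background & Motivation** In linear regression we observe $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\mathbb R$ and look for $\theta$ with $y_j\approx\langle\theta,x_j\rangle$. Differential privacy [DMNS06] limits how much the answer reveals about any one record. An algorithm is $(\varepsilon,\delta)$-DP if its output laws $P,Q$ on any two datasets differing in one record satisfy $P(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$. It is $\varepsilon$-DP if this holds with $\delta=0$.

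Knop and Steinke [KS22] proposed a private multivariate Theil-Sen estimator that needs no bounds on the data. Its analysis turns on the vector $X^{-1}z$, where $X$ is a square Gaussian matrix and $z$ is Gaussian noise. They start from Szarek's estimates for all the singular values of $X$ [Sza91] and deduce a bound on $\|X^{-1}\|_F$. They pass to one coordinate by averaging over a random direction, and then to the sample by the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality. *How much of this does the theorem need?*

**Inspiration for Our Approach** When $d=1$, the error $X^{-1}z$ is a ratio of two independent Gaussians. It is therefore the slope of a uniformly random line, and its quantiles are tangents. The general case is no different: projecting the system $Xw=z$ orthogonally to all columns but one leaves a single equation of exactly this form. Once the quantiles are known, two binomial counts control the private median.

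### 1.1 The Algorithm

We restate the algorithm of [KS22] with one partition ($\ell=1$ in their notation), which is the setting of their theorem.

> **Algorithm 1** Private multivariate Theil-Sen estimator [KS22].
>
> **Parameters:** $\varepsilon>0$ and a finite set $\mathcal R\subset\mathbb R$. Write $m=\lfloor n/d\rfloor$ and $\lambda=\varepsilon/(2d)$.
>
> 1. Pick $m$ disjoint blocks of $d$ indices from $[n]$ uniformly at random.
> 2. For each $j\in[m]$, let $\theta^{(j)}$ solve the $d$ equations $\langle\theta,x_k\rangle=y_k$ of block $j$. Round each coordinate to the nearest point of $\mathcal R$ to get $\tilde\theta^{(j)}$.
> 3. Independently for each $i\in[d]$, output $\hat\theta_i=v\in\mathcal R$ with probability proportional to $e^{-\lambda L_i(v)}$, where
> $$L_i(v)=\max\Big\{\big|\{j:\tilde\theta^{(j)}_i<v\}\big|,\ \big|\{j:\tilde\theta^{(j)}_i>v\}\big|\Big\}.$$

For definiteness, a singular block gives $\theta^{(j)}=0$, and ties are rounded down.

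### 1.2 Our Results

We prove Theorem 1.1 of [KS22] in the following explicit form.

**Theorem 1.1 (Main Result).** *Let $\tilde\varepsilon,\tilde\delta>0$ and $n,d,r\in\mathbb N$. Put $\Lambda=\max\{\log(1/\tilde\delta),\min\{\tilde\varepsilon,d\}\}$. Then Algorithm 1 with*
$$\varepsilon=\tilde\varepsilon\sqrt{d/\Lambda},\qquad \mathcal R=\{-r+2k/r:\ k=0,1,\dots,r^2\}$$
*is $(\tilde\varepsilon,\tilde\delta)$-DP.*

*Suppose further that the records are i.i.d., with $x_j\sim\mathcal N(0,I)$ and $y_j\mid x_j\sim\mathcal N(\langle\theta^*,x_j\rangle,\sigma^2)$, where $\theta^*\in[-r,r]^d$ and $\sigma>0$. For $\beta\in(0,1)$, let*
$$\alpha=\frac{d\sqrt{d\Lambda}}{\tilde\varepsilon n}\log\frac{2dr}{\beta}+\sqrt{\frac{d\log(2d/\beta)}{n}}.$$
*If $\alpha\le1/32$, then*
$$\mathbb P\Big[\|\hat\theta-\theta^*\|_\infty\le32\,\sigma\alpha+\frac1r\Big]\ge1-\beta.$$

The statement printed in [KS22] has $\log(1/\tilde\delta)$ in place of $\Lambda$, and it does not say that $\alpha$ must be small. The next two remarks explain these differences. Up to absolute constants, Theorem 1.1 covers every case that the original proof establishes.

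**Pure DP vs. Approximate DP** We have $\Lambda=O(\log(1/\tilde\delta))$ whenever $\tilde\varepsilon$ or $d$ is $O(\log(1/\tilde\delta))$. The conversion from concentrated DP in [KS22] already requires $\tilde\varepsilon=O(\log(1/\tilde\delta))$. Our choice of $\Lambda$ extends the result to all privacy parameters. Appendix A shows that $\log(1/\tilde\delta)$ alone does not suffice in that generality. We also recover the pure $\varepsilon$-DP guarantee.

**Accuracy Guarantee** The $O(\cdot)$ in [KS22] must be read as applying when its argument is small. Their proof bounds a probability from below by $\frac12+\Omega((t-\theta_i^*)/\sigma)$, which is possible only for bounded $(t-\theta_i^*)/\sigma$. With no such condition, no private algorithm satisfies the bound (Appendix A). Constants inside the logarithms, like our factors of 2, also arise in their proof and are absorbed in its last line. Ours change $\alpha$ by at most a factor of 2 if $d\ge2$ or $\beta\le1/2$.

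**Distributional Assumptions** As in [KS22], privacy holds for all datasets, and the Gaussian model is used only for accuracy. Our proof also handles $x_j\sim\mathcal N(0,\Sigma)$ for an unknown positive definite $\Sigma$, without transforming the data. See the remark ending Section 2.

### 1.3 Related Work

The algorithm and the theorem are due to Knop and Steinke [KS22], whose proof is the only earlier one we know. Private Theil-Sen estimators go back to Dwork and Lei [DL09] and to Alabi, McMillan, Sarathy, Smith, and Vadhan [AMSSV22]. Sarathy and Vadhan [SV25] analyze simple linear regression with dependent slopes, using Berry-Esseen bounds for U-statistics. They remark that their analysis can be applied to coordinate-wise medians, and that a Chernoff-Hoeffding bound suffices for independent slopes. Either route needs control of the law of a $d$-dimensional block solution, which is the hard step in [KS22].

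That law is classical. It is the Gaussian case of Girko's arctangent law [Gir77], and Feinberg [Fei04] extends it to rotation-invariant ensembles. We derive it by projecting onto the normal to $d-1$ columns, a standard device in random matrix theory [e.g., RV08]. Controlling a sample quantile by two binomial counts is textbook material [Ser80, §2.3]. Comparing the weight of each bad output with that of one good output is the usual analysis of the exponential mechanism [MT07], which Smith [Smi11] applied to quantiles.

For privacy, [KS22] cites a concentrated DP bound for the exponential mechanism [RS21], followed by composition and conversion theorems [BS16]. We get the same parameters from one likelihood ratio. The idea of applying Hoeffding's bounds to the privacy loss of exponential mechanisms comes from the work on bounded range [DR19; DDR19; CR20; RS21].

Our contribution is to observe that the exact law makes the spectral estimates unnecessary, and to assemble these elementary ideas into a complete proof.

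## 2 Proof of Main Result

We treat privacy in Proposition 2.1 and accuracy in Proposition 2.2, and then substitute the parameters. Both propositions use Hoeffding's bounds [Hoe63]: if $S$ is a sum of $k$ independent random variables, each confined to an interval of length $c$, then for all $s\in\mathbb R$ and $t\ge0$,
$$\mathbb E\,e^{s(S-\mathbb ES)}\le e^{kc^2s^2/8},\qquad \mathbb P[S-\mathbb ES\ge t]\le e^{-2t^2/(kc^2)}.\tag{1}$$
Applying this to $-S$ bounds the lower tail.

**Proposition 2.1 (Privacy).** *Algorithm 1 is $\varepsilon$-DP. For every $\Lambda>0$, it is also $(\lambda\sqrt{2d\Lambda}+d\lambda^2/2,\ e^{-\Lambda})$-DP.*

*Proof.* The blocks do not depend on the data, so we may fix them and average at the end. Take two datasets differing in one record, with losses $L_i,L_i'$ and output laws $P,Q$ on $\mathcal R^d$. Put
$$D(v)=\sum_{i=1}^d\big(L_i'(v_i)-L_i(v_i)\big).$$
At most one block solution changes, so each summand lies in $[-1,1]$. The summands are independent under $P$. Since $Q(v)$ is proportional to $P(v)e^{-\lambda D(v)}$, we get from (1) that
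$$\frac{P(v)}{Q(v)}=e^{\lambda D(v)}\,\mathbb E_P\,e^{-\lambda D}\le\exp\Big(\lambda\big(D(v)-\mathbb E_PD\big)+\frac{d\lambda^2}2\Big).$$
The middle expression is at most $e^{2\lambda d}=e^\varepsilon$, which is the first claim. By (1) again, $D-\mathbb E_PD\le\sqrt{2d\Lambda}$ outside a set of $P$-probability at most $e^{-\Lambda}$. Splitting any event along this set gives the second claim. ∎

**Proposition 2.2 (Accuracy).** *Let $\mathcal R$, $\beta$ and the data be as in Theorem 1.1, and let $\varepsilon>0$ and $m\ge1$. Put*
$$a=\frac1{\lambda m}\log\frac{2d|\mathcal R|}\beta,\qquad b=\sqrt{\frac{\log(4d/\beta)}{2m}},\qquad\gamma=a+b.$$
*If $\gamma<1/2$, then $\|\hat\theta-\theta^*\|_\infty\le\sigma\tan(\pi\gamma)+1/r$ with probability at least $1-\beta$.*

The proof needs one lemma, which identifies the error of a single block.

**Lemma 2.3.** *Let $X\in\mathbb R^{d\times d}$ and $z\in\mathbb R^d$ have jointly independent standard Gaussian entries. Then each coordinate of $w=X^{-1}z$ has the law of $\tan\phi$, with $\phi$ uniform on $(-\pi/2,\pi/2)$.*

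*Proof.* The matrix $X$ is almost surely invertible. Call its columns $X_1,\dots,X_d$ and fix $i$. Choose a unit vector $u$ orthogonal to all $X_k$ with $k\ne i$, as a function of those columns only. Taking the inner product of $\sum_kw_kX_k=z$ with $u$ gives
$$w_i=\frac{\langle u,z\rangle}{\langle u,X_i\rangle}.$$
Since $u$ is independent of $(X_i,z)$, the pair $(\langle u,X_i\rangle,\langle u,z\rangle)$ is a standard Gaussian vector in the plane. Its direction is uniform, and $w_i$ is its slope. ∎

*Proof of Proposition 2.2.* Fix the blocks and a coordinate $i$, and let $t=\sigma\tan(\pi\gamma)$. The block solutions are independent, and each has the form $\theta^*+\sigma X^{-1}z$. By Lemma 2.3, each of the counts
$$N_+=\big|\{j:\theta_i^{(j)}\le\theta_i^*+t\}\big|,\qquad N_-=\big|\{j:\theta_i^{(j)}\ge\theta_i^*-t\}\big|$$
is $\mathrm{Binomial}(m,\frac12+\gamma)$. By (1), both are at least $m/2+ma$, except with probability $2e^{-2mb^2}=\beta/(2d)$. Fix data for which both are this large.

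Call $v\in\mathcal R$ *bad* if $|v-\theta_i^*|>t+1/r$. Rounding is monotone and moves points of $[-r,r]$ by at most $1/r$. If $v>\theta_i^*+t+1/r$, then $\theta_i^*+t$ lies in $[-r,r]$ and so rounds to a point below $v$. Every smaller number does too, hence $L_i(v)\ge N_+$. Symmetrically, $L_i(v)\ge N_-$ if $v<\theta_i^*-t-1/r$.

Thus every bad point has loss at least $m/2+ma$. The $\lceil m/2\rceil$-th smallest of the values $\tilde\theta_i^{(j)}$ lies in $\mathcal R$ and has loss at most $m/2$. Comparing weights, $\hat\theta_i$ is bad with probability at most $|\mathcal R|e^{-\lambda ma}=\beta/(2d)$. Add the two failure probabilities and sum over $i$. ∎

It remains to substitute the parameters.

*Proof of Theorem 1.1.* Here $\lambda=\tilde\varepsilon/(2\sqrt{d\Lambda})$ and $e^{-\Lambda}\le\tilde\delta$. If $\Lambda\ge d$, then $\varepsilon\le\tilde\varepsilon$. Otherwise $\Lambda\ge\tilde\varepsilon$, and
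$$\lambda\sqrt{2d\Lambda}+\frac{d\lambda^2}2=\frac{\tilde\varepsilon}{\sqrt2}+\frac{\tilde\varepsilon^2}{8\Lambda}\le\tilde\varepsilon.$$
In both cases Proposition 2.1 gives $(\tilde\varepsilon,\tilde\delta)$-DP.

The condition $\alpha\le1/32$ forces $n\ge d$, so $m\ge n/(2d)$. Also $2d|\mathcal R|/\beta\le(2dr/\beta)^2$ and $4d/\beta\le(2d/\beta)^2$. Hence $a$ is at most $8$ times the first term of $\alpha$, and $b$ is at most $\sqrt2$ times the second. So $\gamma\le8\alpha\le1/4$. By convexity on $[0,1/4]$, we have $\tan(\pi\gamma)\le4\gamma\le32\alpha$, and Proposition 2.2 gives the bound. ∎

**Remark.** If $x_j\sim\mathcal N(0,\Sigma)$, then the column $X_i$ is a linear combination of the other columns plus an independent $\mathcal N(0,I/(\Sigma^{-1})_{ii})$ vector. In Lemma 2.3, $u$ is orthogonal to that linear combination. So the same proof applies, with $\sigma\sqrt{(\Sigma^{-1})_{ii}}$ in place of $\sigma$ for coordinate $i$.

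## A Necessity of the Two Provisos

This appendix is not used in the proof. It shows why the statement in [KS22] cannot be read as holding for all parameter values.

**The Sample Size** Suppose the accuracy bound held, with some absolute constant, under no condition on $\alpha$. Take $n=d=1$, $r=2$, $\tilde\varepsilon=1$ and $\tilde\delta=\beta=1/10$. For small $\sigma$, the output would be positive with probability at least $9/10$ when $\theta^*=2$, and at most $1/10$ when $\theta^*=-2$. Any two datasets of size one are neighbors, so privacy would give $9/10\le e/10+1/10$, which is false.

The condition on the first term of $\alpha$ also has the right order for the parameters of Theorem 1.1. If $\theta^*\in\mathcal R^d$ and $\sigma$ is small, accuracy means $\hat\theta=\theta^*$. Since $0\le L_i\le m$, this event has probability at most
$$(1+r^2e^{-\lambda m})^{-d}\le(1+dr^2e^{-\lambda m})^{-1}.$$
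Hence we need $\lambda m\ge\log(dr^2(1-\beta)/\beta)$. For $\beta\le1/4$, this forces the first term of $\alpha$ to be at most $1$.

**The Privacy Parameters** Let $m$ be large, and take
$$r=2,\quad\beta=\tfrac14,\quad d=m^6,\quad n=md,\quad\tilde\varepsilon=m^3,\quad\tilde\delta=e^{-2m}.$$
With $\log(1/\tilde\delta)$ in place of $\Lambda$, we would have $\alpha\to0$ as $m\to\infty$. We show that Algorithm 1 cannot be both accurate and $(\tilde\varepsilon,\tilde\delta)$-DP, for any $\varepsilon$ and any finite $\mathcal R$ with endpoints $\pm2$.

Let $p_h$ be the probability that $\hat\theta_i>0$ when $h$ of the rounded values equal $2$ and the rest equal $-2$. Accuracy at $\theta^*=\pm2\cdot\mathbf 1$ with $\sigma\to0$ gives $p_0\le1/4$ and $p_m\ge3/4$. Let $k\ge1$ be least with $p_k\ge1/4+k/(2m)$. Then $p_h\le p_k-1/(2m)$ for all $h<k$. Let $E$ be the event that at least $(p_k-1/(4m))d$ output coordinates are positive.

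Put $x_j=(1,t_j,\dots,t_j^{d-1})$, where $t_j=j$ for $j\le k$ and $t_j=-j$ otherwise. For $h\in\{k-1,k\}$, let the dataset $\mathcal D_h$ have labels
$$y_j=-2\langle\mathbf 1,x_j\rangle+M\cdot\mathbb I[j\le h].$$
These two datasets are neighbors. Each block solution is $-2\cdot\mathbf 1+Mw$, where $w$ lists the coefficients of the polynomial of degree less than $d$ that interpolates $\mathbb I[j\le h]$ at the block's nodes $t_j$. For large $M$, coordinate $i$ rounds to $2$ if $w_i>0$, and to $-2$ otherwise.

On $\mathcal D_{k-1}$, at most $k-1$ blocks have $w\ne0$. Applying (1) given the blocks shows $\mathbb P[E]\le e^{-m^4/8}$.

On $\mathcal D_k$, the indices $1,\dots,k$ fall in distinct blocks with probability at least $m!/m^m\ge e^{-m}$. In that case the block $S$ containing $s\le k$ has polynomial $\prod_{j\in S\setminus\{s\}}(t+j)/(s+j)$, whose $d$ coefficients are all positive. Every coordinate then has exactly $k$ rounded values equal to $2$. By (1), $\mathbb P[E]\ge e^{-m}(1-e^{-m^4/8})$.

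For large $m$, this exceeds $e^{\tilde\varepsilon}e^{-m^4/8}+\tilde\delta$, so privacy fails. ∎
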